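\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Wd}{\mathcal{W}}
\newcommand{\Law}{\mathcal{L}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}[thm]{Assumption}

\begin{document}

\begin{frontmatter}
\title{Intermittent Reflection Coupling for Stable Elliptic SDEs with Fading Memory and its Application to Causal Isomorphism with White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We consider stochastic differential equations whose drift and diffusion coefficient both depend on the whole past. The coefficients are Lipschitz for an exponentially fading supremum norm, the noise is bounded and uniformly elliptic, and second moments are stable, as they are under dissipativity. The memory is not assumed to be weak or short. We construct a co-adapted coupling, based on reflection at randomly placed times, under which any two solutions approach each other exponentially fast. If the coefficients of two such equations differ by $\Delta$, the truncated distance between coupled solutions with the same initial path is $O(\Delta)$ in $L^q$ for every $q<1$, uniformly in time. As an application, we solve Wiener's coding problem for this class: the stationary solution is a causal, time-invariant and causally invertible function of a white noise of the same dimension. Moreover, a generic stationary co-adapted coupling of two such equations is a causal isomorphism.
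\end{abstract}
\begin{keyword}
Reflection Coupling; Stochastic Delay Equation; Co-adapted Coupling; Causal Isomorphism
\end{keyword}
\end{frontmatter}

\section{Introduction}

A coupling replaces the comparison of two laws by the comparison of two random paths. For stochastic differential equations (SDEs), a coupling is called co-adapted if both driving noises are Brownian motions for one filtration, so that it can be run without looking into the future. The basic example is the reflection coupling of Lindvall and Rogers \cite{LR}, which mirrors the noise until the two solutions meet. It contracts even for non-convex Langevin dynamics \cite{EGZ}.

When the drifts are different or depend on the past, solutions separate again after meeting. The sticky coupling \cite{EZ} addresses different drifts. Suzuki \cite{Suzuki} introduced an approximate reflection coupling and showed that, for Lipschitz functional drifts, it has a subsequential limit with the correct marginals. The time-uniform bounds in \cite{Suzuki} involve only the one-step memory of an Euler scheme, which enters as an error term. Related couplings are applied to delay equations in \cite{BH,HM}. As far as we know, all such results need the memory to be dominated by the contraction of a memoryless part.

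There is a reason for this restriction. Consider
\begin{align}\label{SDE}
dX(t)=G(X_t)\,dt+\sigma(X_t)\,dW(t),
\end{align}
where $X_t$ is the past of $X$ at time $t$. Reflection turns a difference into a nonnegative martingale, which overshoots before it reaches zero. A coefficient that is Lipschitz for a supremum norm may remember the overshoot and feed it back, multiplied by a large constant.

The ergodicity of (\ref{SDE}) is therefore usually proved by generalized couplings \cite{HMS,BWY,KS}. There one adds a feedback drift and repairs the law by Girsanov's theorem and a maximal coupling on path space. This settles the convergence of the marginal laws, but the maximal coupling looks into the future.

We show that reflection does work for strong memory, including memory in $\sigma$. The idea is to reflect intermittently, starting at the points of a randomly shifted grid. For nearby solutions the overshoots are then confined to a few short intervals with random positions. We prove that a Lipschitz functional of an elliptic diffusion hardly notices when the path is erased on such intervals. Hence the overshoots are not fed back. This gives our first main result, Theorem \ref{Main1}, for Lipschitz, uniformly elliptic equations with exponentially fading memory and stable second moments.

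Our second main result is an application in which co-adaptedness is essential. Wiener \cite{Wiener} asked when a stationary process can be coded into independent noise, and decoded again, by time-invariant maps that use only the past; see \cite{Rosenblatt,Nisio} for early work. The noise $W$ need not provide such a code, because solutions driven by the same noise need not forget their initial states. The isomorphisms for Markov processes in \cite{OS,KoSo} may use the future, the change of noise for circular Brownian motion in \cite{ES} is not time-invariant, and the causal theory of \cite{HR} concerns discrete time. Theorem \ref{Main2} and Corollary \ref{Wiener} show that Wiener's coding exists for every equation in our class. We are not aware of an earlier proof even for multidimensional diffusions without memory.

Section \ref{Results} states the results. Sections \ref{Proof1} and \ref{Proof2} prove the first and the second main result. The Appendix contains auxiliary estimates and the quoted facts.

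\section{Main Result}\label{Results}

Fix $r>0$. Let $\Cs$ be the separable Banach space of continuous $\varphi:(-\infty,0]\to\R^d$ with $e^{rs}\varphi(s)\to0$ as $s\to-\infty$, with norm
\[
\|\varphi\|=\sup_{s\le0}e^{rs}|\varphi(s)|.
\]
For a path $x$ we put $x_t(s)=x(t+s)$, $s\le 0$. Matrices carry the Frobenius norm, $\chi_A$ is an indicator, and $\Law$ denotes the law.

\begin{assu}\label{A}
For some $K\ge1$, the maps $G:\Cs\to\R^d$ and $\sigma:\Cs\to\R^{d\times d}$ satisfy the following.
\begin{itemize}
\item[(1)] $|G(0)|\le K$ and $|G(\varphi)-G(\psi)|+|\sigma(\varphi)-\sigma(\psi)|\le K\|\varphi-\psi\|$.
\item[(2)] $\sigma(\varphi)$ is invertible, $|\sigma(\varphi)|\le K$ and $|\sigma(\varphi)^{-1}|\le K$.
\item[(3)] The solution of (\ref{SDE}) with $X_0=\varphi$ satisfies $E\|X_t\|^2\le K(1+e^{-t/K}\|\varphi\|^2)$ for $t\ge0$.
\end{itemize}
\end{assu}

No relation between $K$ and $r$ is imposed, and Lipschitz coefficients with any finite delay satisfy (1). By Lemma \ref{Diss}, condition (3) follows from the dissipativity $\langle G(\varphi),\varphi(0)\rangle\le b-m|\varphi(0)|^2$ with $m>0$. In particular, one may add any bounded Lipschitz functional to the drift of a smooth dissipative Langevin dynamics.

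Let $(\tilde G,\tilde\sigma)$ also satisfy Assumption \ref{A}, and consider
\begin{align}\label{SDE2}
dY(t)=\tilde G(Y_t)\,dt+\tilde\sigma(Y_t)\,d\tilde W(t),\qquad
\Delta:=\sup_{\varphi\in\Cs}\frac{|G(\varphi)-\tilde G(\varphi)|+|\sigma(\varphi)-\tilde\sigma(\varphi)|}{1+\|\varphi\|}.
\end{align}
We write $Z=X-Y$.

A \emph{reflection block} of integer length $T$ is defined as follows. Put $\tau=T^{-2}$ and $n=T^3$. At the start of the block, draw an independent uniform variable $\theta\in[0,\tau)$, and let
\[
t_0=0,\qquad t_k=\theta+(k-1)\tau\quad(1\le k\le n),\qquad t_{n+1}=T.
\]
On $[0,t_1]$ take $d\tilde W=dW$. For $k\ge1$ write $Z(t_k)=z_ke_k$ with $z_k\ge0$ and $|e_k|=1$, and put $v(t)=\sigma(X_t)^{-1}e_k$, the direction used in \cite{LR}. On $[t_k,t_{k+1}]$ take
\begin{align}\label{IRC}
d\tilde W=\Big(I_d-2\chi_{\{t<\zeta_k\}}\frac{vv^\top}{|v|^2}\Big)dW,\qquad
R_k(t)=z_k+2\int_{t_k}^{t\wedge\zeta_k}\frac{\langle v,dW\rangle}{|v|^2},
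\end{align}
where $\zeta_k\ge t_k$ is the first zero of $R_k$. The process $\tilde W$ is a Brownian motion, and $Y$ is obtained interval by interval as the strong solution of (\ref{SDE2}). The \emph{intermittent reflection coupling} uses such blocks when the two pasts are close and independent noises otherwise. The precise rule is given in Section \ref{Harris}.

\begin{thm}\label{Main1}
Let both equations satisfy Assumption \ref{A}, and let $q\in(0,1)$. There are $c,C>0$, depending only on $(r,K,d,q)$, with the following property. Let $X$ solve (\ref{SDE}) on a filtered space, and let $Y_0$ be $\F_0$-measurable. After adjoining independent random variables, the intermittent reflection coupling gives a solution $Y$ of (\ref{SDE2}), co-adapted with $X$, such that for all $t\ge0$
\begin{align}\label{MainBound}
E\big[(1\wedge\|Z_t\|)^q\,\big|\,\F_0\big]\le C\big(1+\|X_0\|^2+\|Y_0\|^2\big)\big\{e^{-ct}(1\wedge\|Z_0\|)^q+\Delta^q\big\}.
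\end{align}
\end{thm}

The constants are not explicit. One cannot ask for exact coalescence, since for delay-dependent $\sigma$ the initial path may be recoverable from the solution at arbitrarily late times; see \cite{HMS}. The order $\Delta^q$ is optimal among co-adapted couplings. Indeed, take $d=1$, $\sigma=\tilde\sigma=1$, $G(\varphi)=-\varphi(0)$ and $\tilde G=G-\Delta$. Then $Z$ has drift at least $7\Delta/8$ while $|Z|\le\Delta/8$. By optional stopping, it stays in this band throughout a given unit interval with probability at most $2/7$.

As an example from optimization, take $G(\varphi)=-m\varphi(0)-\nabla L_N(\varphi(-h))$, where $L_N$ is an average of $N$ losses with uniformly bounded and uniformly Lipschitz gradients. Replacing one sample gives $\Delta=O(1/N)$, and Theorem \ref{Main1} applies for every staleness $h$.

We turn to the second main result. Under Assumption \ref{A}, equation (\ref{SDE}) has a stationary solution indexed by $\R$, unique in law (see Section \ref{Space}). Let $\J$ be the set of laws of jointly stationary, co-adapted couplings of the stationary solutions of (\ref{SDE}) and (\ref{SDE2}), with the weak topology. We call an element of $\J$ a \emph{causal isomorphism} if there are Borel maps $\Phi,\Psi:\Cs\to\Cs$ such that
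\[
Y_t=\Phi(X_t)\quad\text{and}\quad X_t=\Psi(Y_t)\qquad\text{almost surely, for every }t\in\R.
\]

\begin{thm}\label{Main2}
For any two equations in $\R^d$ that satisfy Assumption \ref{A}, the following hold.
\begin{itemize}
\item[(1)] The causal isomorphisms form a dense $G_\delta$ subset of the nonempty compact space $\J$.
\item[(2)] For each $q\in(0,1)$, some causal isomorphism satisfies $E(1\wedge\|X_t-Y_t\|)^q\le C\Delta^q$, with $C=C(r,K,d,q)$.
\end{itemize}
\end{thm}

\begin{cor}\label{Wiener}
Let $X$ be the stationary solution of (\ref{SDE}) under Assumption \ref{A}. There is a Borel map $O$ from $\Cs$ to the orthogonal matrices such that the white noise $dB=O(X_t)\,dW$ satisfies, up to null sets,
\[
\sigma\big(X(s):s\le t\big)=\sigma\big(B(s)-B(t):s\le t\big),\qquad t\in\R.
\]
Moreover, $X_t$ and $(B(t+s)-B(t))_{s\le0}$ are Borel functions of each other, and these functions do not depend on $t$.
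\end{cor}

The isomorphisms come from Baire's theorem and are not explicit.

\section{Proof of First Main Result}\label{Proof1}

We first prove the erasure lemma and a rough bound for one block. We then show that a long block contracts near the diagonal, and finish with a Harris-type argument. By conditioning, we take $X_0=\varphi$ and $Y_0=\psi$ deterministic. Constants $C$ depend only on $r,K,d$ and the exponents in use. Constants $C_T$ may also depend on $T$.

\subsection{Auxiliary lemmas}

Fix $T$. Let $\mathcal S$ be the class of solutions on $[0,T+1]$ of
\[
d\xi=b(t,\xi)\,dt+a(t,\xi)\,dW,\qquad\xi(0)=0,
\]
where $b$ and $a$ are progressively measurable and $K$-Lipschitz for the supremum norm on $[0,t]$, and $|b(t,0)|,|a|,|a^{-1}|\le K$. For $u>0$ with $N:=\tau/u\in\mathbb N$, let $\Pi_\theta$ replace a path by its linear interpolation on each interval $[t_k,t_k+u]$, $1\le k\le n$. This map is linear and does not increase the supremum norm $\|\cdot\|_\infty$. It moves $\xi$ by an amount of order $\sqrt u$, but its effect on a Lipschitz functional is smaller.

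\begin{lem}[Erasure]\label{Erase}
There is a function $\omega$, depending only on $(T,K,d)$, with $\omega(u)\to0$ as $u\to0$, such that for every $\xi\in\mathcal S$ and every real functional $f$ that is $1$-Lipschitz for $\|\cdot\|_\infty$,
\[
\frac1\tau\int_0^\tau E|f(\xi)-f(\Pi_\theta\xi)|^2\,d\theta\le\omega(u)\,u.
\]
\end{lem}

\begin{proof}
All estimates below are uniform in $\xi$ and $f$. Since $E\|\xi-\Pi_\theta\xi\|_\infty^4\le C_Tu^2$, it suffices to prove that $|f(\xi)-f(\Pi_\theta\xi)|/\sqrt u\to0$ in probability. Write $\theta=\theta_0+ju$, where $\theta_0\in[0,u)$ is fixed and $j$ is uniform on $\{0,\dots,N-1\}$. The points $\theta_0+iu$ divide $[0,T+1]$ into cells $[s_i,s_{i+1}]$ of length at most $u$. Let $S_j$ be the set of the $n$ cells erased by $\Pi_\theta$. The sets $S_j$ are disjoint.

\medskip\noindent{\bf\underline{Step 1}}\ Reduction to an Euler scheme.

\noindent For $t\in[s_i,s_{i+1})$, let $x^{[t]}$ interpolate $x(s_0),\dots,x(s_i)$ linearly and stay constant afterwards. Define
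\begin{align}\label{Euler}
dH=b(t,H^{[t]})\,dt+a(t,H^{[t]})\,dW,\qquad H(0)=0.
\end{align}
The strong error of this scheme is too large for our purpose, so we use a feedback drift, as in \cite{KS,HT}. Let $H'(0)=0$ and
\[
dH'=\{b(t,\xi)+u^{-1/2}(\xi-H')\}\,dt+a(t,H'^{[t]})\,dW
\]
up to the first time $\zeta$ at which either $|\xi-H'|$ reaches $u^{3/5}$, or an increment of $\xi$ over a time at most $u$ reaches $u^{9/20}$. After $\zeta$, let $H'$ follow (\ref{Euler}).

Before $\zeta$ we have $\sup_{[0,t]}|\xi-H'^{[t]}|\le2u^{9/20}$. By Lemma \ref{Track}, the first alternative has probability at most $C_Tu^{18/5+3/2-24/5}=C_Tu^{3/10}$. The probability of the second tends to zero by Kolmogorov's criterion. Hence $\|\xi-H'\|_\infty\le u^{3/5}=o(\sqrt u)$ with probability tending to one.

The drift of $H'$ differs from that in (\ref{Euler}) by at most $3Ku^{1/10}$. By Girsanov's theorem and Pinsker's inequality, the total variation distance between $\Law(H')$ and $\Law(H)$ is at most $C_Tu^{1/10}$. Since $f-f\circ\Pi_\theta$ is $2$-Lipschitz, it is enough to prove the claim for $H$.

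\medskip\noindent{\bf\underline{Step 2}}\ Influence of the erased cells.

\noindent Let $\mathcal G=\sigma(H(s_i):i\ge0)$. Given $\F_{s_i}$, the martingale part $M$ of $H-H(s_i)$ on cell $i$ is Gaussian with covariance $A(t)=\int_{s_i}^taa^\top$. Its bridge
\[
\beta_i(t)=M(t)-A(t)A(s_{i+1})^{-1}M(s_{i+1})
\]
is conditionally independent of $M(s_{i+1})$. We extend $\beta_i$ by zero outside the cell. The coefficients in (\ref{Euler}) depend only on mesh values. Therefore $H=h+\sum_i\beta_i$, where $h$ is $\mathcal G$-measurable and, given $\mathcal G$, the $\beta_i$ are independent centered Gaussian processes. The covariance of $\beta_i$ is dominated by that of $K$ times a Brownian motion on the cell.

Let $Q_j$ be conditional expectation given $\mathcal G$ and the bridges outside $S_j$, and write $F=f(H)$. Let $(\beta_i')$ be a conditionally independent copy of the bridges, and put $\beta'_{(j)}=\sum_{i\in S_j}\beta_i'$. If $f$ is a smooth function of finitely many values of the path, Lemma \ref{Gauss}(1) gives
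\[
\sum_jE|F-Q_jF|\le\frac\pi2E\sum_j\big|Df(H)[\beta'_{(j)}]\big|.
\]
With suitable signs, the last sum equals $Df(H)[\sum_j\pm\beta'_{(j)}]$. The bridges live on different cells, so this is at most $\max_i\|\beta_i'\|_\infty$. By Lemma \ref{Gauss}(2), the second moment of this maximum is at most $C\sum_i(s_{i+1}-s_i)\le C_T$. Thus
\begin{align}\label{Influence}
\frac1N\sum_jE|F-Q_jF|\le C_T\,u.
\end{align}
Interpolation on finer meshes and mollification approximate any $1$-Lipschitz $f$ pointwise by smooth $1$-Lipschitz functionals of this kind. Hence (\ref{Influence}) holds in general.

\medskip\noindent{\bf\underline{Step 3}}\ From averaging to erasing.

\noindent Fix $\varepsilon,\Lambda>0$. Let $\Omega_j\in\mathcal G$ be the event that
\[
|H(s_{i+1})-H(s_i)|+u\sup_t|b(t,H^{[t]})|\le\Lambda\sqrt u\qquad\text{for all }i\in S_j.
\]
Then $P(\Omega_j^c)\le C_T/\Lambda$. On a cell $i\in S_j$ we have $H-\Pi_\theta H=\beta_i+g_i$, where $g_i=h-\Pi_\theta h$ vanishes at both endpoints, and
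\[
h'(t)=b+A'(t)A(s_{i+1})^{-1}\Big(H(s_{i+1})-H(s_i)-\int_{s_i}^{s_{i+1}}b\Big).
\]
On $\Omega_j$ this gives $|g_i'|\le C\Lambda/\sqrt u$. So the Cameron--Martin norm $(\int|a^{-1}g_i'|^2)^{1/2}$ of $g_i$ for the bridge is at most $C\Lambda$. By Lemma \ref{Gauss}(2), (3) and Brownian scaling, there is $c_0>0$, depending only on $(\varepsilon,\Lambda,T,K,d)$, such that
\[
Q_j\chi_{\{\|H-\Pi_\theta H\|_\infty\le\varepsilon\sqrt u\}}\ge c_0\quad\text{on }\Omega_j.
\]
The path $\Pi_\theta H$ does not involve the bridges in $S_j$. Averaging over the event in the last display therefore gives
\[
|f(\Pi_\theta H)-Q_jF|\le\varepsilon\sqrt u+c_0^{-1}Q_j|F-Q_jF|\quad\text{on }\Omega_j.
\]
Together with (\ref{Influence}), this shows that $\limsup_{u\to0}P(|f(H)-f(\Pi_\theta H)|>2\varepsilon\sqrt u)\le C_T/\Lambda$. Let $\Lambda\to\infty$.
\end{proof}

Step 2 uses the known principle that a Lipschitz function for a supremum norm has bounded total influence; compare \cite{Austin}.

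We return to a reflection block. By (\ref{IRC}) we have $\sigma(X_t)(dW-d\tilde W)=e_k\,dR_k$. Hence, on $[t_k,t_{k+1}]$ with $k\ge1$,
\begin{align}\label{Decomp}
Z(t)=e_kR_k(t)+I_k(t),\qquad I_k(t)=\int_{t_k}^t\{G(X_s)-\tilde G(Y_s)\}\,ds+\int_{t_k}^t\{\sigma(X_s)-\tilde\sigma(Y_s)\}\,d\tilde W(s).
\end{align}
On $[0,t_1]$ we have $Z(t)=Z(0)+I_0(t)$. The martingale $R_k$ is nonnegative, and $d\langle R_k\rangle\ge4K^{-2}dt$ before $\zeta_k$. Therefore
\begin{align}\label{Burst}
P(\sup R_k\ge y\mid\F_{t_k})\le\frac{z_k}{y},\qquad P(\zeta_k>t_k+u\mid\F_{t_k})\le\frac{Kz_k}{\sqrt u}.
\end{align}
Put
\[
m(t)=|G(X_t)-\tilde G(Y_t)|+|\sigma(X_t)-\tilde\sigma(Y_t)|,\qquad U(t)=\|Z_t\|+\Delta(1+\|X_t\|),
\]
so that $m\le KU$.

\begin{lem}\label{Rough}
For every $p\in(0,1)$, we have $E\sup_{t\le T}U(t)^p\le C_T\,U(0)^p$.
\end{lem}

\begin{proof}
Work on $[t_k,t_{k+1}]$, conditionally on $\F_{t_k}$. Let $y\ge U(t_k)$, and stop when $R_k$ reaches $y$ (no stopping is needed for $k=0$). By Doob's inequality, the stopped martingale satisfies $E\sup R_k^2\le4z_ky$. Also $E\sup(1+\|X_t\|)^2\le C(1+\|X_{t_k}\|)^2$. Hence (\ref{Decomp}) and Gronwall's lemma give $E\sup U^2\le CU(t_k)y$ up to the stopping time. With (\ref{Burst}), we obtain $P(\sup U>y)\le CU(t_k)/y$, and so $E\sup U^p\le CU(t_k)^p$. Iterate over the $n+1$ intervals.
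\end{proof}

\subsection{Contraction near the diagonal}

\begin{prop}\label{Local}
For every $p\in(0,1)$ there are $T$ and $\delta_0\in(0,1)$, depending only on $(r,K,d,p)$, such that a reflection block of length $T$ satisfies
\[
E\|Z_T\|^p\le\tfrac14\|\varphi-\psi\|^p+C\Delta^p(1+\|\varphi\|)^p\qquad\text{whenever }\|\varphi-\psi\|\le\delta_0.
\]
\end{prop}

\begin{proof}
Put $\delta=\|\varphi-\psi\|$. If $\Delta(1+\|\varphi\|)\ge\delta_0\delta$, the claim follows from Lemma \ref{Rough}. So assume $\Delta(1+\|\varphi\|)<\delta_0\delta$. Limits below are taken as $\delta_0\to0$ with $T$ fixed. They are uniform in $\varphi$, $\psi$ and the coefficients. Define the adapted processes
\[
J(t)=e^r\delta+\max_k\sup_{s\in[t_k,t_{k+1}],\,s\le t}e^{rs}|I_k(s)|,\qquad
\epsilon(t)=\big(e^{rt}m(t)-2KJ(t)\big)^+ .
\]
The process $J$ does not contain the overshoots $R_k$.

\medskip\noindent{\bf\underline{Step 1}}\ We show that $\delta^{-2}\int_0^T\epsilon(t)^2dt\to0$ in probability.

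\noindent Fix $\Lambda>0$ and let $u=\tau/\lceil\tau/(\Lambda\delta^2)\rceil$, so that $u\sim\Lambda\delta^2$. By (\ref{Burst}) and Lemma \ref{Rough}, the event $\Omega'=\{\zeta_k\le t_k+u\text{ for all }k\}$ satisfies
\begin{align}\label{Short}
\limsup P(\Omega'^c)\le C_T\Lambda^{-p/2}.
\end{align}
Let $S=\bigcup_{k=1}^n(t_k,t_k+u)$. On $\Omega'$, (\ref{Decomp}) gives $|Z(s)|\le e^{-rs}J(s)$ for $s\in[0,T]\setminus S$. Once $e^{ru}\le2$, it follows that
\begin{align}\label{Erased}
\|(\Pi_\theta Z)_t\|\le2e^{-rt}J(t),\qquad t\in[0,T]\setminus S.
\end{align}

Let $x$ solve $x'(t)=G(x_t)$ with $x_0=\varphi$. Continue $Y$ beyond $T$ with the noise $W$, and for $t\ge0$ write
\[
X=x+\xi,\qquad Y=x-Z(0)+\eta.
\]
The drift of $\xi$ vanishes at the zero path. The drift of $\eta$ at the zero path is at most $K\delta+\Delta(1+\|x_t\|)\le K\delta_0+C_T\delta_0^2$. Hence $\xi,\eta\in\mathcal S$ for small $\delta_0$. Conditionally on $\theta$, both $X$ and $Y$ solve their own equations. So \emph{each} of $\xi$ and $\eta$ is independent of $\theta$, and Lemma \ref{Erase} applies to each.

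Define $X^\flat$ and $Y^\flat$ by replacing $\xi$ and $\eta$ with $\Pi_\theta\xi$ and $\Pi_\theta\eta$. Then $X^\flat-Y^\flat=\Pi_\theta Z$. Let $\Gamma=(\tilde G,\tilde\sigma)$, measured in the sum of the two norms. On $\Omega'$ and for $t\notin S$, (\ref{Erased}) gives
\[
e^{-rt}\epsilon(t)\le\Delta(1+\|X_t\|)+|\Gamma(X_t)-\Gamma(X_t^\flat)|+|\Gamma(Y_t)-\Gamma(Y^\flat_t)|.
\]
For each fixed $t$, apply Lemma \ref{Erase} to the components of $\Gamma$. The second moment of the right-hand side is then at most $C_T(\delta_0^2\delta^2+\omega(u)u)=o(\delta^2)$.

On $S$ we use $\epsilon\le Ke^{rT}U$. Since $|S|=nu\to0$, Lemma \ref{Rough} shows that $\delta^{-2}\int_{S\cap[0,T]}\epsilon^2\to0$ in probability. Letting $\Lambda\to\infty$ in (\ref{Short}) completes the step.

\medskip\noindent{\bf\underline{Step 2}}\ Estimate of $J$.

\noindent Let $\nu$ be the minimum of $T$ and the first time at which $\int_0^t\epsilon^2=\delta^2$. By Step 1, $P(\nu<T)\to0$. We have $e^{rt}m\le2KJ+\epsilon$, and each interval has length at most $\tau\le1$. The Burkholder--Davis--Gundy inequality gives
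\[
E\sup_{s\in[t_k,t_{k+1}],\,s\le\nu}e^{4rs}|I_k(s)|^4\le C\tau^2EJ(\nu)^4+CE\Big(\int_{t_k\wedge\nu}^{t_{k+1}\wedge\nu}\epsilon^2\Big)^2 .
\]
Summing over $k$ and using $(n+1)\tau^2\le2/T$, we obtain
\[
EJ(\nu)^4\le C\delta^4+CT^{-1}EJ(\nu)^4,
\]
where $C$ does not depend on $T$. All moments are finite by Assumption \ref{A}(1). Hence $EJ(\nu)^4\le C\delta^4$ for all large $T$.

\medskip\noindent{\bf\underline{Step 3}}\ Estimate of $Z_T$.

\noindent Let $A_k=\{t_k\le\nu,\ z_k\le e^{-rt_k}J(t_k)\}\in\F_{t_k}$ and $\Omega^*=\{\nu=T\}\cap\bigcap_{k=1}^nA_k$. This event contains $\{\nu=T\}\cap\Omega'$ for every $\Lambda$, so $P(\Omega^*)\to1$. On $\Omega^*$,
\[
e^{rT}\|Z_T\|\le J(\nu)+e^r\sum_{k=1}^n\chi_{A_k}e^{rt_k}\sup R_k.
\]
By (\ref{Burst}), $E[(\sup R_k)^p\mid\F_{t_k}]\le z_k^p/(1-p)$. Hence Step 2 gives
\[
E[\|Z_T\|^p;\Omega^*]\le CT^3e^{-prT}\delta^p.
\]
Fix $T$ so large that this is at most $\delta^p/8$. H\"older's inequality and Lemma \ref{Rough}, with an exponent in $(p,1)$, give $E[\|Z_T\|^p;(\Omega^*)^c]=o(\delta^p)$. It remains to choose $\delta_0$ small.
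\end{proof}

\subsection{Proof of Theorem \ref{Main1}}\label{Harris}

We follow the weak Harris argument of \cite{HMS}. Let $p=\sqrt q$, take $T$ and $\delta_0$ from Proposition \ref{Local}, and put
\[
D=1\wedge(\|\varphi-\psi\|/\delta_0)^p,\qquad V=\|\varphi\|^2+\|\psi\|^2 .
\]
Choose a multiple $T'$ of $T$ such that $Ke^{-T'/K}\le1/4$ and Lemma \ref{Ball} applies with $R=\sqrt{8K}$ and $\varepsilon=\delta_0/4$.

The intermittent reflection coupling proceeds in stages of length $T'$. If $D<1$ at the start of a stage, it runs $T'/T$ reflection blocks. If $D=1$, it uses independent noises. Let $D'$ and $V'$ be the values at the end of the stage. In both cases $EV'\le V/4+2K$.

By Proposition \ref{Local} and the bound $D\le1$, a reflection block started from any pair increases the mean of $D$ by at most $C\Delta^p(1+\|\varphi\|)^p$. If $D<1$, the first block also contracts. With Assumption \ref{A}(3), this gives
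\[
ED'\le D/4+C\Delta^p(1+\|\varphi\|)^p\qquad\text{if }D<1 .
\]
By Lemma \ref{Ball} and independence, there is $c_1\in(0,3/4)$ such that $ED'\le1-c_1$ if $D=1$ and $V\le8K$.

Let $\rho=D^p(1+\kappa V)^{1-p}$, where $\kappa\in(0,1)$ satisfies $\gamma_1:=(1-c_1)^p(1+2\kappa K)^{1-p}<1$. H\"older's inequality gives
\[
E\rho'\le(ED')^p(1+\kappa V/4+2\kappa K)^{1-p}.
\]
If $D<1$ or $V\le8K$, this is at most $\gamma_1\rho+C\Delta^q(1+V)$. If $D=1$ and $V>8K$, it is at most
\[
(1+\kappa V/2)^{1-p}\le\Big(\frac{1+4\kappa K}{1+8\kappa K}\Big)^{1-p}\rho.
\]
Thus $E\rho'\le\gamma\rho+C\Delta^q(1+V)$ in all cases, for some $\gamma<1$. We iterate this inequality, using Assumption \ref{A}(3) and
\[
(1\wedge\|\varphi-\psi\|)^q\le\rho\le\delta_0^{-q}(1+V)(1\wedge\|\varphi-\psi\|)^q.
\]
This proves (\ref{MainBound}) at multiples of $T'$. Other times follow from $\|Z_t\|\le e^{r(t'-t)}\|Z_{t'}\|$ for $t\le t'$. \qed

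\section{Causal Isomorphisms between Stationary Solutions}\label{Proof2}

We use the category approach to Ornstein's theorem due to Burton and Rothstein \cite{BR}. Theorem \ref{Main1} takes the place of the tree very weak Bernoulli property in \cite{HR}.

\subsection{The space of stationary couplings}\label{Space}

By Theorem \ref{Main1} with $\Delta=0$ and Assumption \ref{A}(3), the laws $\Law(X_t)$ are Cauchy as $t\to\infty$ for the Kantorovich distance with cost $1\wedge\|\cdot\|$. Their limit does not depend on $X_0$. By the Feller property it is the unique invariant law, and its second moment is at most $K$. Since $X_0$ contains the whole past, this law defines the stationary solution on $\R$. Its noise $dW=\sigma(X_t)^{-1}(dX-G(X_t)dt)$ is adapted to $X$.

Equip two-sided paths with the seminorms $\|x_t\|$, $t\in\R$. Let $\mathcal A$ be the set of laws of all co-adapted couplings of the two stationary solutions, jointly stationary or not. By strong uniqueness, co-adaptedness is equivalent to the following condition. For every $t$, given $(X_t,Y_t)$, the future of each component has the law of the solution of its equation started from its own past. This condition is linear in the joint law, and it is closed by Lemma \ref{Lusin}. The marginals are fixed, so $\mathcal A$ is compact and convex. It is also invariant under time shifts.

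Hence $\J\subset\mathcal A$ is compact. It contains the product law. It also contains every limit point of the time averages of the shifts of an element of $\mathcal A$.

A law $\lambda\in\J$ is determined by $\lambda_0=\Law(X_0,Y_0)$. Let $\Wd$ be the Kantorovich distance on $\Cs\times\Cs$ for the sum of the two norms truncated at $1$. By compactness, $\Wd(\lambda_0,\lambda_0')$ metrizes $\J$. Define
\[
e(\lambda)=\inf_\Phi\int1\wedge\|\psi-\Phi(\varphi)\|\,\lambda_0(d\varphi,d\psi),
\]
where $\Phi:\Cs\to\Cs$ ranges over Borel maps. By Lemma \ref{Lusin}, $e$ is upper semicontinuous. Moreover, $e(\lambda)=0$ exactly when $Y_0$ is almost surely a Borel function of $X_0$.

\subsection{Approximation by almost deterministic couplings}

\begin{prop}\label{Dense}
For every $\lambda\in\J$ and $\varepsilon\in(0,1)$, there is $\lambda'\in\J$ with $e(\lambda')\le5\varepsilon$ and $\Wd(\lambda_0,\lambda_0')\le8\varepsilon$.
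\end{prop}

\begin{proof}
Put $R=\sqrt{K/\varepsilon}$. We use Theorem \ref{Main1} with $q=1/2$, and only between two solutions of the same equation. In this proof $T\ge1$ is a new large parameter, and $C_R$ does not depend on it.

\medskip\noindent{\bf\underline{Step 1}}\ A deterministic imitation of $\lambda$ on $[0,T]$.

\noindent Let $\|\varphi\|\le R$, and let $(X^*,Y^*)$ have law $\lambda$. By Theorem \ref{Main1}, couple to $X^*$ a solution $X^\varphi$ of (\ref{SDE}) started from $\varphi$. Likewise, couple to $Y^*$ a solution $Y^0$ of (\ref{SDE2}) started from $0$. Their noises are Brownian motions for one filtration, and
\[
\Wd(\Law(X_t^\varphi,Y_t^0),\lambda_0)\le C_Re^{-ct}.
\]
Take $T$ so large that the average of this bound over $[0,T]$ is less than $\varepsilon$.

By Lemma \ref{Emery}, there is a sequence $O^j$ of orthogonal-valued predictable functionals of $W$ such that the laws of $(W,\int O^jdW)$ are dense among co-adapted pairs of Brownian motions on $[0,T]$. Strong solutions are Borel functions of their noises. By Lemma \ref{Lusin}, there is therefore a least index $j(\varphi)$ such that
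\begin{align}\label{Imitate}
\frac1T\int_0^T\Wd\big(\Law(X^\varphi_t,\hat Y_t),\lambda_0\big)\,dt<\varepsilon,
\end{align}
where $X^\varphi$ is driven by $W$, and $\hat Y$ solves (\ref{SDE2}) from $0$ with noise $\int O^{j(\varphi)}dW$. For a fixed index, the left-hand side is continuous in $\varphi$. So $j(\cdot)$ is Borel.

\medskip\noindent{\bf\underline{Step 2}}\ A stationary and adapted division of time.

\noindent Let $X$ be the stationary solution, let $W^1$ be the first coordinate of its noise, and put $L=T/\varepsilon$. Call $t$ a marker if it is a zero of $s\mapsto W^1(s)-W^1(s-1)$ and there is no zero in $(t-L,t)$. Markers are at least $L$ apart. A marker occurs whenever $W^1$ closely follows a path that rises linearly for a time $L+2$ and then falls linearly for a time $2$. By independence of increments, there are almost surely infinitely many markers in both directions.

For consecutive markers $a<a'$, put
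\[
s_1=\inf\{t\ge a+T:\|X_t\|\le R\},\qquad s_{i+1}=\inf\{t\ge s_i+T:\|X_t\|\le R\}.
\]
Call $[s_i,s_i+T)$ a window if $s_i\le a'$. All windows are disjoint. Their construction commutes with time shifts, and their successive starting points after any fixed time are stopping times. A time $t$ outside all windows either lies within $T$ after a marker or satisfies $\|X_t\|>R$. For fixed $t$, this has probability at most $T/L+K/R^2=2\varepsilon$.

At the start $s$ of each window, restart $\hat Y$ from the zero past as in Step 1, using the index $j(X_s)$ and the increments of $W$ after $s$. Outside the windows put $\hat Y_t=0$. Then $\hat Y_t=\Phi(X_t)$ almost surely, for a Borel map $\Phi$ that does not depend on $t$.

Let $g:\Cs\times\Cs\to[0,1]$ be $1$-Lipschitz. The interval $[0,S]$ contains at most $S/T$ whole windows. The strong Markov property and (\ref{Imitate}) give
\[
\Big|E\int_0^S\{g(X_t,\hat Y_t)-\lambda_0(g)\}\,dt\Big|\le\varepsilon S+2\varepsilon S+2T .
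\]
Divide by $S$ and let $S\to\infty$. By stationarity and Kantorovich duality,
\begin{align}\label{Shadow}
\Wd\big(\Law(X_0,\Phi(X_0)),\lambda_0\big)\le3\varepsilon .
\end{align}

\medskip\noindent{\bf\underline{Step 3}}\ A true solution that follows $\hat Y$.

\noindent Up to time $0$, let $Y$ be a stationary solution of (\ref{SDE2}) independent of $X$. In each later window, wait until $\|Y_t\|\le R$ and $\|\hat Y_t\|\le R$. From then until the end of the window, couple $Y$ to $\hat Y$ by Theorem \ref{Main1}. At all other times drive $Y$ by independent noise. Both noises are Brownian motions for one filtration, so $\Law(X,Y)\in\mathcal A$.

We bound the long-run average of $E(1\wedge\|Y_t-\hat Y_t\|)$. Times outside the windows contribute at most $2\varepsilon$. Waiting contributes at most $2\varepsilon$, because $Y$ is stationary and, by Assumption \ref{A}(3), $\hat Y_t$ has conditional second moment at most $K$ given the past at the start of the window. The coupled part of each window contributes at most $C_R$ to the time integral. If $T$ was also chosen with $C_R/T\le\varepsilon$, then
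\[
\limsup_{S\to\infty}\frac1S\int_0^SE\big(1\wedge\|Y_t-\Phi(X_t)\|\big)\,dt\le5\varepsilon .
\]
Let $\lambda'\in\J$ be a limit point of the time averages of the shifts of $\Law(X,Y)$. By Lemma \ref{Lusin}, $\int1\wedge\|\psi-\Phi(\varphi)\|\,d\lambda_0'\le5\varepsilon$. This gives the first claim and, with (\ref{Shadow}), the second.
\end{proof}

\subsection{Proofs of Theorem \ref{Main2} and Corollary \ref{Wiener}}

The sets $\{e<1/k\}$, $k\in\mathbb N$, are open, and they are dense by Proposition \ref{Dense}. The same holds with the roles of $X$ and $Y$ exchanged. By stationarity, the intersection of all these sets is exactly the set of causal isomorphisms. Baire's theorem proves (1).

For (2), the case $\Delta=0$ is settled by $Y=X$. If $\Delta>0$, start from independent stationary pasts and run the coupling of Theorem \ref{Main1}. A limit point of the time averages is an element of $\J$ with $E(1\wedge\|X_0-Y_0\|)^q\le C\Delta^q$. This expectation is continuous on $\J$. So (1) provides a causal isomorphism with twice this bound.

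For the corollary, apply (1) with the Ornstein--Uhlenbeck equation $dY=-Y\,dt+dB$, increasing $K$ if necessary. Since
\[
Y(t)=\int_{-\infty}^te^{-(t-s)}dB(s),\qquad dB=dY+Y\,dt,
\]
the past of $Y$ and the past increments of $B$ are time-independent Borel functions of each other. The same then holds for $X$ and $B$.

In particular, $B$ is a Brownian motion for the filtration of $X$. After any time $s$, this filtration is generated by $X_s$ and the increments of $W$. Martingale representation gives $dB=O(t)\,dW$, and $O(t)$ is orthogonal because $B$ is a Brownian motion. For almost every $t$,
\[
O(t)=\lim_{k\to\infty}k\big(\langle B,W\rangle_t-\langle B,W\rangle_{t-1/k}\big).
\]
By stationarity, the right-hand side is almost surely a fixed Borel function of $X_t$. \qed

\appendix
\renewcommand{\thesection}{\Alph{section}}
\section{Appendix}

\subsection{Lemmas on elliptic equations}

\begin{lem}\label{Track}
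Let $\zeta\le T$ be a stopping time. Suppose that $\eta(0)=0$ and $d\eta=-\ell\eta\,dt+a(t)\,dW$ up to $\zeta$, where $\ell>0$ and $|a(t)|\le\bar a$. Then
\[
P\Big(\sup_{t\le\zeta}|\eta(t)|\ge\varepsilon\Big)\le CT\,\bar a^8\ell^{-3}\varepsilon^{-8}.
\]
\end{lem}

\begin{proof}
By It\^o's formula, the drift of $|\eta|^8$ is at most $-8\ell|\eta|^8+28\bar a^2|\eta|^6\le C\bar a^8\ell^{-3}$. Stop at $\zeta$ or when $|\eta|$ reaches $\varepsilon$, and take expectations.
\end{proof}

\begin{lem}\label{Ball}
Let Assumption \ref{A} hold. Let $R>0$, $\varepsilon\in(0,1)$ and $T'\ge1$ satisfy $Re^{-r(T'-1)}\le\varepsilon/2$. There is $c>0$, depending only on $(R,\varepsilon,T',K,d)$, such that $P(\|X_{T'}\|\le\varepsilon)\ge c$ whenever $\|X_0\|\le R$.
\end{lem}

\begin{proof}
Let $\eta(t)=X(t)-(1-t)^+X(0)$, and let $\zeta$ be the first time at which $|\eta|=\varepsilon/2$. Change the measure so that $\eta$ has drift $-\ell\eta$ up to $\zeta\wedge T'$. Since $\|X_t\|\le R+1$ before $\zeta$, the Girsanov integrand is bounded in terms of $R$, $K$ and $\ell$. For large $\ell$, Lemma \ref{Track} shows that $\{\zeta>T'\}$ has probability at least $1/2$ under the new measure. The Cauchy--Schwarz inequality gives $P(\zeta>T')\ge c$. On this event, $\|X_{T'}\|\le\varepsilon/2+Re^{-r(T'-1)}\le\varepsilon$.
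\end{proof}

\begin{lem}\label{Diss}
Suppose that Assumption \ref{A}(1), (2) hold and that $\langle G(\varphi),\varphi(0)\rangle\le b-m|\varphi(0)|^2$ for some $m,b>0$. Then (3) holds after increasing $K$.
\end{lem}

\begin{proof}
Here $C$ also depends on $m$ and $b$. It\^o's formula gives $E|X(t)|^2\le C+e^{-2mt}\|\varphi\|^2$. With the Burkholder--Davis--Gundy inequality, it then gives $E\sup_{[k,k+1]}|X|^2\le C(1+e^{-2mk}\|\varphi\|^2)$. Hence
\[
E\|X_t\|^2\le e^{-2rt}\|\varphi\|^2+C\sum_{0\le k\le t}e^{-2r(t-k)}(1+e^{-2mk}\|\varphi\|^2)\le C\big(1+e^{-(r\wedge m)t}\|\varphi\|^2\big).\qedhere
\]
\end{proof}

\subsection{Lemmas on Gaussian measures and couplings}

Part (1) of the next lemma is the Maurey--Pisier inequality \cite{Pisier}. Parts (2) and (3) are standard consequences of Anderson's inequality and the Cameron--Martin formula \cite{Bogachev}.

\begin{lem}\label{Gauss}
Let $\beta$ be a centered Gaussian vector in a separable Banach space, and let $y>0$.
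\begin{itemize}
\item[(1)] If $f$ is smooth and Lipschitz and $\beta'$ is an independent copy of $\beta$, then $E|f(\beta)-Ef(\beta)|\le\frac\pi2E|Df(\beta)[\beta']|$.
\item[(2)] If $\tilde\beta$ is centered Gaussian and its covariance dominates that of $\beta$, then $P(\|\beta\|\le y)\ge P(\|\tilde\beta\|\le y)$.
\item[(3)] If $g$ has Cameron--Martin norm $|g|_H<\infty$, then $P(\|\beta+g\|\le y)\ge e^{-|g|_H^2/2}P(\|\beta\|\le y)$.
\end{itemize}
\end{lem}

\begin{lem}\label{Lusin}
Let $\lambda_k\to\lambda$ weakly on a product of two Polish spaces, where all these probability measures have the same two marginals. Let $\Phi$ and $\Psi$ be Borel maps into Polish spaces, and let $g$ be bounded and continuous. Then $\int g(\Phi(x),\Psi(y))\,d\lambda_k\to\int g(\Phi(x),\Psi(y))\,d\lambda$.
\end{lem}

\begin{proof}
By Lusin's theorem, $\Phi$ and $\Psi$ are continuous on compact sets of marginal measure at least $1-\varepsilon$. By Tietze's theorem, the integrand extends from the product of these sets to a continuous function with the same bound. This changes each integral by at most $4\varepsilon\sup|g|$.
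\end{proof}

The last lemma goes back to \'Emery \cite{Emery}. For this formulation, see Theorem 3.1, Corollary 3.6 and Propositions 4.5 and 4.6 in \cite{CL}.

\begin{lem}\label{Emery}
Let $W$ and $\tilde W$ be $d$-dimensional Brownian motions on $[0,T]$ for one filtration. Then $\Law(W,\tilde W)$ is a weak limit of laws $\Law(W,\int O\,dW)$, where each $O$ takes values in the orthogonal matrices and is predictable for the filtration of $W$.
\end{lem}

\end{document}
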